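# The Lifetime of a Key in Bilinear Compressive Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressive security, a secret Gaussian matrix $Q\in\mathbb C^{m\times n}$ encrypts an $s$-sparse message $x$ as $Qx$. Bilinear compressive security (BCS) also convolves each ciphertext with a fresh random $\sigma$-sparse filter, in order to make the key reusable. Determining the key takes at least $n$ known plaintexts. We determine instead how many are needed to *read new messages*. For random sparse phase-shift-keyed messages, at ciphertext lengths for which decryption is guaranteed, the answer has order
$$M^*=\frac{n\,s\log(n/s)}{\min\{m,\ s^2\log(1+n/s^2)\}}=o(n).$$
This holds for every sparse filter distribution of polynomial dynamic range, and also without a filter. Far below $M^*$, even chosen plaintext attacks fail. Far above it, a passive attack succeeds. When $m=o(s^2\log(1+n/s^2))$, the transition is sharp: each known plaintext leaks asymptotically $m/n$ nats about a new message, and the attacker's accuracy jumps from zero to one at $M^*$. The filter thus does not prolong the life of the key, and the longer ciphertexts it calls for shorten it. We also give two polynomial-time attacks.

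## I. Introduction

A sparse vector $x\in\mathbb C^n$ can be recovered from $Qx$ when $Q$ is Gaussian with $m\gtrsim s\log(n/s)$ rows. If only Alice and Bob know $Q$, compression doubles as encryption [3]. For a key that is used once, the ciphertext reveals nothing beyond $\|x\|$ [4].

For how many messages can the same key be used?

### A. Known plaintext attacks

The usual benchmark is $n$, the number of pairs $(x_k,Qx_k)$ from which an eavesdropper Eve can solve for $Q$. To get past it, Flinth, Orlicki, Einsele and Wunder [1] introduced BCS. Alice sends $y=h*Qx$ with a new random sparse filter $h$ each time, and Bob performs blind deconvolution. For phase-symmetric filters, they show that a set of $s$-sparse plaintexts which identifies every key has size $\Omega(\max(n,(n/s)^2))$.

Eve may not need the whole key, however. The problem which [1] singles out as most important is to what extent plaintexts can be recovered from partial information about $Q$. That paper also asks about finitely many ciphertexts, and for a practical attack with a guarantee. We address these three questions.

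### B. The lifetime of a key

We show that messages become readable after about $M^*$ known plaintexts, with one ciphertext each, and not earlier (Theorem 10). Up to a logarithm,
$$M^*\approx \frac ns+\frac{ns}{m}.$$
When the term involving $m$ dominates, we find the exact threshold and the whole first-order leakage curve (Theorem 11). Neither depends on the filter distribution.

For example, let $s=\sigma=n^{1/3}$ and $m=n^{2/3}\operatorname{polylog}n$. The bound of [1] is $n^{4/3}$, and the unfiltered scheme at its usual length lasts for order $n$ messages. BCS lasts for order $n^{2/3}$.

These results are information-theoretic, like those of [1], and the attacks use exhaustive search. Two further attacks run in polynomial time. One finds the support of a message at the optimal order $M^*$ when $m\gg s^2\sigma^2\log n$ (Theorem 12). The other needs only $m\ge s\sigma\operatorname{polylog}n$. For Gaussian taps on a random support, it estimates the key and decrypts without error from $n\operatorname{polylog}n$ pairs (Theorem 13).

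### C. Related work

*Attacks on secret linear maps.* Cambareri et al. [5] quantify how many keys are consistent with a known pair. Liu, Giannella and Kargupta [6] attack a secret rotation with fewer than $n$ pairs, which exposes records close to the span of the known ones. Our target is almost orthogonal to that span. We know of no earlier attack on either form of compressive security that decrypts from $o(n)$ pairs.

The idea of reading inner products from scrambled Gaussian data appears in attacks on InstaHide [7], [8], and pairwise overlap tests are used in dictionary learning [9]. Those methods resolve individual inner products, as our Theorem 12 does. In much of the range of Theorems 10 and 11, individual inner products lie far below the noise level.

*Sparse recovery.* Reeves, Xu and Zadik [10] proved an all-or-nothing transition for sparse regression with a known matrix at high signal-to-noise ratio. We borrow their principle that attaining capacity precludes partial recovery below the threshold. Our list decoder is correlation thresholding, as in [11]. Theorem 13 uses spectral initialization for phase retrieval [12]. Its second step is a multichannel blind deconvolution [13], which we solve with cross-spectra in the manner of [14].

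### D. Structure of the article

Section II gives the model and Section III the parameter range. Section IV determines the lifetime of the key. Section V contains the efficient attacks, and Section VI concludes.

## II. System model

### A. Encryption and decryption

The key $Q$ has i.i.d. $\mathcal{CN}(0,1)$ entries. Fix an integer $q\ge3$. Messages are uniform on the set $\mathcal X$ of vectors with exactly $s$ nonzero entries, each equal to $s^{-1/2}$ times a $q$-th root of unity. Alice draws $h\sim\mathcal D$ and sends the cyclic convolution $y=h*Qx$. The key, the messages and the filters are all independent.

Let $F$ be the unitary Fourier matrix and $\widehat h(\omega)=\sum_th(t)e^{-2\pi \mathrm i\omega t/m}$. Then
$$Y:=Fy=\widehat h\odot Z,\qquad Z=Ax,\qquad A=FQ,$$
and $A$ again has i.i.d. $\mathcal{CN}(0,1)$ entries.

**Definition 1.** Fix a positive integer $B$. A distribution $\mathcal D$ on $\sigma$-sparse filters is *admissible* if, with probability at least $1-1/n$, we have $n^{-B}\le|\widehat h(\omega)|\le n^B$ for all $\omega$.

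The trivial filter $h=e_0$ is admissible. So are i.i.d. $\mathcal{CN}(0,1/\sigma)$ taps on a support of size $\sigma$ with any distribution, since then $\widehat h(\omega)\sim\mathcal{CN}(0,1)$.

### B. Attack model

Eve tries to read a fresh message $x$ with support $S$.

**Attack model.** We consider two adversaries.

- *Passive Eve* sees $M$ random messages $x_k$ with one ciphertext $y_k$ each, and the ciphertext $y$ of $x$. She need not know $\mathcal D$.
- *Strong Eve* adaptively chooses $x_1,\dots,x_M\in\mathcal X$ and receives the unfiltered vectors $Qx_k$. She then receives $Qx$.

By drawing filters herself, strong Eve can simulate passive Eve. She can also simulate unlimited ciphertexts for each chosen plaintext, as allowed in [1].

## III. Correctness

Bob's guarantee is the following.

**Theorem 1** ([2]). *If $m\gtrsim s\sigma\log n+\sigma\log^2\sigma\,\log m\,\log(mn)$, then with high probability the HiHTP algorithm recovers $h\otimes x$ from $y$ and $Q$.*

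Accordingly, we let $n\to\infty$ and assume, except in Theorem 13, that $\mathcal D$ is admissible and
$$s\sigma\log n=O(m),\quad m\le n,\quad \log^2n=o(s),\quad s\log^2n=o(m).\tag{1}$$
Theorem 1 motivates this range and is not used in our proofs.

## IV. Security analysis

### A. Preliminaries

Like Bob, Eve is asked to recover $x$ only up to a scalar.

**Definition 2.** The *leakage* $\mathrm{Leak}$ is the mutual information, in nats, between $x$ and everything Eve sees. The *accuracy* $\mathrm{Acc}$ is the maximum of $\mathbb E|\langle \tilde x,x\rangle|$ over her estimators $\tilde x\in\mathcal X$.

Inner products are linear in the first argument, and "w.h.p." means with probability tending to one. Put
$$L=\log\frac ns,\qquad H=sL,\qquad \mu=\frac{s^2}n,\qquad K=\log\Big(1+\frac1\mu\Big).$$
Then $L\to\infty$, $K\le L$, $\log|\mathcal X|=(1+o(1))H$, and
$$M^*=\max\Big\{\frac{nH}m,\ \frac H{\mu K}\Big\}.$$
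If $\mu\le1$ then $K\ge\log2$. If $\mu>1$ then $\mu K\ge\log 2\ge(m/n)\log2$. In both cases (1) gives $M^*=o(n/\log n)$.

We use two standard inequalities. The first is Maclaurin's: for $a_j\ge0$ and a uniform $s$-subset $S\subset[n]$,
$$\mathbb E\prod_{j\in S}a_j\le\Big(\frac1n\sum_ja_j\Big)^s.\tag{2}$$
The second is matrix Bernstein [15]. For independent centered Hermitian $p\times p$ matrices with $\|V_k\|\le R$ and $\|\sum\mathbb EV_k^2\|\le v$,
$$\mathbb P\Big(\big\|\textstyle\sum V_k\big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

**Lemma 2.** *If Eve computes weights $w_j\ge0$ with $\frac1n\sum_je^{w_j}\le4$, then $\mathbb E\sum_{j\in S}w_j\le\mathrm{Leak}+s\log4$. In particular, $\mathrm{Acc}\le\mathrm{Leak}/H+o(1)$.*

*Proof.* The Donsker–Varadhan inequality [17] states that $\mathbb E_Pf\le D(P\|P')+\log\mathbb E_{P'}e^f$. Apply it to $f=\sum_{j\in S}w_j$, with $P$ the joint law of $x$ and Eve's view and $P'$ the product of the marginals, and use (2).

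For the second claim, let $w_j=L$ on $\tilde S=\operatorname{supp}\tilde x$ and $w_j=0$ elsewhere. Then use $|\langle\tilde x,x\rangle|\le|S\cap\tilde S|/s$. ∎

Call a tuple of messages *well-conditioned* if its Gram matrix $G_{kl}=\langle x_k,x_l\rangle$ satisfies $\|G-I\|\le1/2$.

**Lemma 3.** *For $N=o(n/\log n)$ random messages, $\|G-I\|\to0$ in probability.*

*Proof.* Let $d_j$ count the messages whose support contains $j$. By the Chernoff bound, $d_{\max}=O(Ns/n+\log n)$ w.h.p., so $d_{\max}\log n=o(s)$.

Given the supports, $G-I$ is a sum of independent centered matrices, one for each coordinate $j$. The $j$-th has norm at most $d_j/s$. Its expected square is diagonal, with entry $(d_j-1)/s^2$ at each message containing $j$. Matrix Bernstein with $R=v=d_{\max}/s$ gives the claim. ∎

### B. What Eve cannot learn

**Lemma 4.** *For strong Eve and any $0<\eta\le1/2$,*
$$\mathrm{Leak}\le\log2+\frac Mn\Big((1+\eta)m+\frac{\log|\mathcal X|}\eta\Big).\tag{3}$$
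*Moreover, $\mathrm{Leak}\le M\mu\,(1+\log(1+q/\mu))$. Neither bound requires (1).*

*Proof.* Let $\mathcal T$ be the transcript of the queries, which is independent of $x$. Let $P$ project onto their span. Each query that enlarges the span reveals the image of one new orthonormal direction. That image is a standard Gaussian vector independent of the past. Hence $\mathbb E\|QP\|_F^2\le mM$, and given $(\mathcal T,x)$,
$$Qx\sim\mathcal{CN}\big(QPx,(1-\rho)I\big),\qquad\rho=\|Px\|^2.$$
Since $\mathbb Exx^*=I/n$, we have $\mathbb E\rho\le M/n$ and $\mathbb E\|QPx\|^2\le mM/n$.

Conditioning on whether $\rho\le\eta$ costs at most $\log2$ nats. If $\rho\le\eta$, the divergence of the above law from $\mathcal{CN}(0,I)$ is
$$\|QPx\|^2-m\big(\rho+\log(1-\rho)\big)\le\|QPx\|^2+m\eta\rho.$$
Mutual information is at most the mean divergence from any fixed law, so this case contributes at most $(1+\eta)mM/n$. The case $\rho>\eta$ has probability at most $M/(n\eta)$ and carries at most $\log|\mathcal X|$ nats. This proves (3).

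Given $\mathcal T$, the law of $Qx$ depends on $x$ only through the $M$ numbers $\langle x,x_k\rangle$. The leakage is therefore at most the sum of their entropies. Each $s\langle x,x_k\rangle$ is a sum of roots of unity, so it is determined by $q$ counts of mean $\mu/q$. A nonnegative integer variable of mean $a$ has entropy at most that of the geometric law, which is at most $a(1+\log(1+1/a))$. ∎

With $\eta=\sqrt{H/m}\to0$, and the two cases $\mu\le1$ and $\mu>1$ above, we obtain
$$\mathrm{Leak}\le(1+o(1))\frac{mM}n+\log2,\qquad \mathrm{Leak}=O\Big(1+\frac{HM}{M^*}\Big).\tag{4}$$

### C. A toy case: No filter

Let $X\in\mathbb C^{n\times r}$ have $r$ random messages as columns, and let $d_j$ count those containing $j$. In Lemmas 5, 6, 8 and 9 we assume
$$r=o(n/\log n),\qquad dK/L\to\infty,\quad\text{where } d=rs/n.\tag{5}$$
The second condition says that $r\gg H/(\mu K)$. It implies $d\to\infty$.

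Although $X$ has rank $o(n)$, the back-projection $\check x=\frac nrXX^*x$ is entrywise close to $x$.

**Lemma 5.** *Fix $x\in\mathcal X$ and a constant $\eta>0$.*

*(a) The probability that $\sqrt s\,|\check x(j)-x(j)|>\eta$ is $o(1)$ for $j\in S$, and $o(s/n)$ for $j\notin S$.*

*(b) $\mathbb E\max_{x'\in\mathcal X}|\langle\check x-x,x'\rangle|\to0$.*

*Proof.* Write
$$\check x(j)=\frac{d_j}d\,x(j)+\frac{W_j}{d\sqrt s},\qquad W_j=s^{3/2}\sum_k\sum_{i\ne j}x_k(j)\overline{x_k(i)}x(i).$$
Here $\mathbb E|d_j/d-1|\le d^{-1/2}$.

Given the supports and the symbols at $j$, the nonzero terms of $W_j$ are independent, centered and unimodular. A message containing $j$ contributes a hypergeometric number of terms, with mean at most $\mu$. For $|\theta|=1$, (2) thus gives
$$\mathbb Ee^{t\operatorname{Re}\theta W_j}\le\exp\big(d\,(e^{\mu(\cosh t-1)}-1)\big).$$
Take $t=cK$ with $0<c\le1$. Then
$$\mu(\cosh t-1)\le c^2\mu(\cosh K-1)=\frac{c^2}{2(1+\mu)}\le\frac{c^2}2\min(1,K),$$
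so the moment generating function is at most $e^{c^2dK}$. Choosing $c=\min(a,1)/4$ and $\theta\in\{\pm1,\pm\mathrm i\}$ yields
$$\mathbb P(|W_j|>ad)\le4\exp\big(-\min(a,a^2)\,dK/16\big).$$
By (5), this proves (a).

Integrating the tail gives $\sum_j\mathbb E(\sqrt s|\check x(j)-x(j)|-\eta)_+=o(s)$. Hence the expectation in (b) is at most $\eta+o(1)$, for every $\eta$. ∎

**Lemma 6.** *Suppose Eve knows $X$ and the same $m'$ rows of $AX$ and $Ax$, where $m'r/(nH)\to\beta\in(0,\infty)$. For fixed $\gamma\in(0,1]$ with $\gamma<\beta$, she can compute a list $\Lambda\subset[n]$ with*
$$|\Lambda|\le2n(s/n)^\gamma,\qquad\mathbb E|S\setminus\Lambda|=o(s).$$
*Her leakage is at least $(\gamma-o(1))H$.*

*Proof.* Restrict $A$ to these rows, and put $Z=Ax$ and $p_j=\sqrt{n/r}\,XX^*e_j$. Since $p_j$ lies in the span of the known messages, Eve can compute $t_j=\langle Z,Ap_j\rangle/\|Z\|$. Given $(X,x,Z)$, this is complex Gaussian with mean $\sqrt{r/n}\,\|Z\|\,\check x(j)$ and variance at most $\|p_j\|^2$. Also $\|Z\|^2r/(nH)\to\beta$ in probability.

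Fix $\gamma<\gamma'<\beta$ and a small $\eta>0$, and let
$$\Lambda=\{j:\ \|p_j\|^2\le1+\eta,\ |t_j|^2\ge\gamma'L\}.$$
We have $\|p_j\|^2\le\|X\|^2d_j/d$. By Lemmas 3 and 5(a), a given element of $S$ therefore lies in $\Lambda$ w.h.p.

For $j\notin S$, the probability that $j\in\Lambda$ and $\|Z\|^2r/(nH)\le2\beta$ is at most
$$\exp\Big(-\frac{(\sqrt{\gamma'}-\eta\sqrt{2\beta})^2}{1+\eta}L\Big)+o(s/n)=o\big((s/n)^\gamma\big),$$
provided $\eta$ is small enough. So the size bound holds w.h.p. When it fails, Eve outputs the empty list.

For the leakage, apply Lemma 2 with $w_j=\gamma L$ on $\Lambda$ and $w_j=0$ elsewhere. ∎

### D. Arbitrary sparse filters

We now consider $N=o(n/\log n)$ filtered ciphertexts. Given the messages and filters, the vectors $(Y_k(\omega))_{k\le N}$ are independent over $\omega$, with laws
$$\mathcal{CN}(0,D_\omega GD_\omega^*),\qquad D_\omega=\operatorname{diag}(\widehat h_k(\omega))_k.\tag{6}$$

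*Reduction to finitely many filters.* Replace any filter violating the bounds in Definition 1 by $e_0$. W.h.p. there is none. Round all taps to the grid $n^{-B-3}(\mathbb Z+\mathrm i\mathbb Z)$. The resulting filters have nowhere vanishing Fourier transforms. They lie in a set $\mathcal F$ that does not depend on $\mathcal D$, with
$$\log|\mathcal F|=O(\sigma\log n)=O(m/s).\tag{7}$$
Rounding multiplies each $\widehat h_k(\omega)$ by $1+O(n^{-2})$. For well-conditioned messages, the total divergence between the old and new laws (6) is $O(mNn^{-4})$. The joint law of messages and ciphertexts thus changes by $o(1)$ in total variation.

This changes the accuracy by $o(1)$. It changes the leakage by at most $\log2+o(\log|\mathcal X|)$, as one sees by coupling the two laws and conditioning on whether they agree. We may therefore assume that the filters are i.i.d. in $\mathcal F$.

The next lemma shows that filters can hide $G$ only up to one phase per message. Define
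$$\operatorname{dist}(G,G')=\min_\Theta\|G'-\Theta G\Theta^*\|_F,$$
where $\Theta$ ranges over the diagonal unitary matrices. The *affinity* of two densities is $\int\sqrt{pp'}$.

**Lemma 7.** *Let $G,G'$ be Gram matrices of well-conditioned tuples, and let $D,D'$ be any invertible diagonal matrices. The affinity of $\mathcal{CN}(0,DGD^*)$ and $\mathcal{CN}(0,D'G'D'^*)$ is at most $\exp(-c\operatorname{dist}(G,G')^2)$, for an absolute constant $c>0$.*

*Proof.* The affinity is unchanged when we apply $D^{-1}$ to both laws. The covariances become $G$ and $\Sigma=RG''R$, where $R$ is positive diagonal and $G''$ is a diagonal unitary conjugate of $G'$. A Gaussian integral shows that the affinity is $e^{-b}$, where
$$b=\sum_if(\lambda_i),\qquad f(\lambda)=\log\frac{1+\lambda}{2\sqrt\lambda},$$
and the $\lambda_i$ are the eigenvalues of $G^{-1/2}\Sigma G^{-1/2}$. Passing to a subset of the coordinates can only decrease $b$. It suffices to prove $\|G''-G\|_F^2=O(b)$.

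Let $J=\{k:R_{kk}^2\le6\}$. On the complement of $J$ we have $\Sigma\succeq3I\succeq2G$. Hence $|J^c|f(2)\le b$. Since $\|G''-G\|\le1$, the rows and columns in $J^c$ contribute at most $2|J^c|=O(b)$.

On $J$ we have $\Sigma_J\preceq9I\preceq18G_J$. As $f(\lambda)\gtrsim(\lambda-1)^2$ on $(0,18]$, it follows that $\|\Sigma_J-G_J\|_F^2=O(b)$. The diagonal of this difference gives
$$\sum_{k\in J}(R_{kk}-1)^2\le\sum_{k\in J}(R_{kk}^2-1)^2=O(b).$$
Both $R_J$ and $G''_J$ have bounded norm, so $\|\Sigma_J-G''_J\|_F^2=O(b)$ as well. The triangle inequality finishes the proof. ∎

The unknown phases act on almost all messages in the same way.

**Lemma 8.** *Take $r$ further random messages $x_l$, independent of $X$, and put $v_l=\sqrt{n/r}\,X^*x_l$. Then, with the supremum over diagonal unitary $\Psi$,*
$$\mathbb E\sup_\Psi\frac1r\sum_l\Big|\langle\Psi v_l,v_l\rangle-\frac{\operatorname{tr}\Psi}r\Big|\to0.$$

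*Proof.* Put $w_l=(|v_l(k)|^2-1/r)_k$. Splitting into real and imaginary parts, it suffices to bound the expectation of $\sup_\psi\frac1r\sum_l|\langle w_l,\psi\rangle|$ over $\psi\in[-1,1]^r$. Given $X$, the $w_l$ are i.i.d. and centered. Symmetrization and the contraction principle [16] bound the expectation by
$$\mathbb E\sup_\psi\operatorname{Var}(\langle w_1,\psi\rangle\mid X)^{1/2}+\frac2r\sum_k\mathbb E\Big|\sum_l\epsilon_lw_l(k)\Big|,$$
with independent random signs $\epsilon_l$.

Two independent messages satisfy $\mathbb E|\langle x,x'\rangle|^4\le(\mu+2\mu^2)/s^4$. So the second term is at most $2\sqrt{(2+1/\mu)/r}$, which tends to zero because $r\mu=ds$.

For the first term, put $T=X\operatorname{diag}(\psi)X^*$. For a fresh message $x$, the variable $\langle w_1,\psi\rangle$ is distributed as $\frac nrx^*Tx$ minus its mean. The off-diagonal terms of $x^*Tx$ are uncorrelated, and the diagonal part is a sample mean without replacement. Hence
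$$\operatorname{Var}(x^*Tx\mid X)\le\frac{\|T\|_F^2}{n^2}+\frac1{sn}\sum_jT_{jj}^2.$$
Uniformly in $\psi$, we have $\|T\|_F\le\|X^*X\|_F$ and $|T_{jj}|\le d_j/s$. Also $\mathbb E\|X^*X\|_F^2\le2r$ and $\mathbb Ed_j^2\le d^2+d$. The first term is thus $O(\sqrt{1/r+1/s})$. ∎

A search over all $N$ filters has far more entropy than one message. Eve therefore *forgets* a constant fraction of her known plaintexts and decodes them together with the target. This spreads the cost of the search over many messages.

Let $I_1,I_2,U\subset[N]$ be disjoint sets of size $r$. The plaintexts in $U$ are treated as unknown. A *candidate* is a well-conditioned tuple $(x'_k)\in\mathcal X^N$ that agrees with the truth outside $U$, together with a tuple of filters in $\mathcal F^N$.

**Lemma 9.** *Let $\Omega$ be a fixed set of frequencies. Let $\mathcal C$ be a set of candidates computed without the ciphertext values on $\Omega$. Suppose that $\mathcal C$ contains the truth w.h.p., and that deterministically*
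$$\log(2+|\mathcal C|)=o(|\Omega|r^2/n).$$
*Then the candidate in $\mathcal C$ of maximal likelihood on $\Omega$ satisfies $\frac1r\sum_{l\in U}|\langle x'_l,x_l\rangle|\to1$ in probability.*

*Proof.* Condition on the messages, the filters and the frequencies outside $\Omega$. The probability that a given candidate is at least as likely as the truth is at most their affinity, and affinities multiply over $\Omega$. By Lemma 7 and a union bound, the maximizer has $\operatorname{dist}(G,G')^2=o(r^2/n)$. Here and below, $o(\cdot)$ is meant in probability.

Let $\Theta=\operatorname{diag}(\theta_k)$ attain this distance. Let $X$ consist of the messages in $I_1$, and put
$$\Psi=\operatorname{diag}(\bar\theta_k)_{k\in I_1},\qquad v_l=\sqrt{n/r}\,X^*x_l,\qquad v'_l=\sqrt{n/r}\,X^*x'_l.$$
The block $(I_2\cup U)\times I_1$ of $G'-\Theta G\Theta^*$ gives
$$\sum_{l\in I_2\cup U}\|v'_l-\theta_l\Psi v_l\|^2=o(r).$$
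Combine this with Lemmas 5(b) and 8. For all but $o(r)$ indices $l\in I_2\cup U$, we get $\|v_l\|=1+o(1)$ and
$$|\langle x'_l,x_l\rangle|=|\langle v'_l,v_l\rangle|+o(1)=|\langle\Psi v_l,v_l\rangle|+o(1)=\frac{|\operatorname{tr}\Psi|}r+o(1).$$
For $l\in I_2$ the left side equals one, so $|\operatorname{tr}\Psi|/r\to1$. The same identity for $l\in U$ proves the claim. ∎

Eve places the target at a uniformly random position in $U$. Since the transmissions are exchangeable, the conclusion of Lemma 9 then implies $\mathrm{Acc}\to1$.

### E. The main results

**Theorem 10.** *Assume (1), and let $\mathcal D$ be any admissible distribution.*

*(a) If $M/M^*\to0$, then $\mathrm{Leak}=o(H)$ and $\mathrm{Acc}\to0$, even for strong Eve.*

*(b) If $M/M^*\to\infty$, then $\mathrm{Acc}\to1$ for passive Eve.*

*Proof.* Part (a) follows from (4) and Lemma 2.

For (b), discard pairs until $N=M+1=3r$ with $M^*\ll r\ll n/\log n$. Then (5) holds. Use all frequencies and all candidates. By (7),
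$$\log|\mathcal C|=O\big(r(H+m/s)\big).$$
We have $mr/n\gg H$ by the choice of $r$, and $mr/n=dm/s\gg m/s$. So Lemma 9 applies. ∎

**Theorem 11.** *Assume in addition that $m=o(s^2K)$, so that $M^*=nH/m$. If $M/M^*\to\beta\in(0,\infty)$, then for passive Eve*
$$\frac{\mathrm{Leak}}H\to\min(\beta,1),\qquad \mathrm{Acc}\to\begin{cases}0,&\beta<1,\\1,&\beta>1.\end{cases}$$
*Strong Eve obtains no more leakage, up to $o(H)$.*

*Proof.* Every $r$ of order $M$ now satisfies (5). Moreover, (7) gives $\log|\mathcal F|=o(sK)=o(H)$. Put $N=M+1$ and $r=\lfloor\varepsilon M\rfloor$ for a fixed $\varepsilon\in(0,1/3)$.

*Leakage.* The upper bounds follow from (4) and $\mathrm{Leak}\le\log|\mathcal X|$. For the lower bound, let $\mathbf y$ and $\mathbf h$ denote all ciphertexts and all filters. The chain rule, exchangeability and independence of the messages give
$$\begin{aligned}r\cdot\mathrm{Leak}&\ge I(x_U;\mathbf y\mid x_{U^c})\\&\ge I(x_U;\mathbf y,\mathbf h\mid x_{U^c})-N\log|\mathcal F|\\&\ge\sum_{l\in U}I(x_l;\mathbf y,\mathbf h\mid x_{U^c})-o(rH).\end{aligned}$$
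Known filters can be divided out. By Lemma 6, each summand is therefore at least $(\gamma-o(1))H$, for any $\gamma<\min((1-\varepsilon)\beta,1)$. Now let $\varepsilon\to0$.

*The case $\beta<1$.* Let $\tilde S$ be the support of an estimate of passive Eve, and put $\alpha=\mathbb E|S\cap\tilde S|/s$. Strong Eve with random queries can simulate $\tilde S$. She can also compute the list $\Lambda$ of Lemma 6, for any $\gamma<\beta$. Set $w_j=L$ on $\tilde S$, $w_j=\gamma L$ on $\Lambda\setminus\tilde S$, and $w_j=0$ elsewhere. Lemma 2 and (4) give
$$\gamma+(1-\gamma)\alpha\le\beta+o(1).$$
Letting $\gamma\uparrow\beta$ shows that $\alpha\to0$, and hence $\mathrm{Acc}\to0$.

*The case $\beta>1$.* Choose $\varepsilon$ with $(1-\varepsilon)^2\beta>1$, and reserve a set $\Omega$ of $\lfloor\varepsilon m\rfloor$ frequencies. For each $\mathbf h'\in\mathcal F^N$, divide out $\mathbf h'$ on the other frequencies. Run the procedure of Lemma 6 with $\gamma=1$ and the $N-r$ known pairs. This gives lists $\Lambda_l(\mathbf h')$ of size at most $2s$, for $l\in U$.

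Let $\mathcal C$ consist of the candidates with
$$\sum_{l\in U}|\operatorname{supp}x'_l\setminus\Lambda_l(\mathbf h')|\le\delta_nrs.$$
Lemma 6, applied to the true filters, shows that $\mathcal C$ contains the truth w.h.p. if $\delta_n\to0$ slowly enough. Counting the filters, the symbols, and the positions inside and outside the lists,
$$\log|\mathcal C|\le N\log|\mathcal F|+O(rs)+\delta_nrs\log\frac{en}{\delta_ns}=o(rH).$$
Since $|\Omega|r^2/n$ has order $rH$, Lemma 9 applies. ∎

These results reverse the intended comparison between the two schemes. The unfiltered scheme can be decrypted with $m=O(H)$. At that length, (3) with $\eta=1/2$ and Lemma 2 show that constant accuracy requires $\Omega(n)$ plaintexts. At the lengths in (1),
$$M^*=O\Big(\frac n\sigma+\frac{n\log n}s\Big).$$
The additional coordinates that let Bob remove the filter also let Eve estimate inner products more precisely.

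## V. Efficient attacks

For long ciphertexts, the optimal order is reached with $O(M)$ fast Fourier transforms. The attack finds the support, which carries all but a vanishing fraction of the entropy of $x$.

**Theorem 12.** *Assume (1) and $s^2\sigma^2\log n=o(m)$, and let $\mathcal D$ be admissible. If $M/M^*\to\infty$, passive Eve can compute in polynomial time a set $\tilde S$ with $\mathbb E|\tilde S\triangle S|=o(s)$.*

*Proof.* We may assume $M\le n$. Put $d=Ms/n$. Then $\mu\to0$ and $dK/L\to\infty$. Eve flags the pair $k$ if
$$\max_t\Big|\sum_\omega Y(\omega)\overline{Y_k(\omega)}e^{2\pi\mathrm i\omega t/m}\Big|>4\sqrt{\log n}\,\|Y\odot\overline{Y_k}\|.$$
She outputs the indices that occur in at least $d/2$ flagged plaintexts.

If $x_k$ and $x$ have disjoint supports, the summands have independent uniform phases given their moduli. By Hoeffding's inequality, the probability that any such $k$ is flagged is $O(n^{-2})$.

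Suppose the supports share exactly one index, so that $|\langle x,x_k\rangle|=1/s$. The vector $W=\widehat h\odot\overline{\widehat h_k}$ is the Fourier transform of a $\sigma^2$-sparse vector, and it is nonzero w.h.p. Condition on the filters. By Parseval's identity, for some $t$ the sum has mean of modulus at least $\sqrt m\|W\|/(s\sigma)$. Its variance is $\|W\|^2$, and $\mathbb E\|Y\odot\overline{Y_k}\|^2\le2\|W\|^2$. So $k$ is flagged w.h.p.

An index $j\in S$ occurs in $(1+o(1))d$ plaintexts w.h.p. The expected number of these that are not flagged is $o(d)$, so $j$ is output w.h.p. For $j\notin S$, the number of plaintexts that contain $j$ and meet $S$ is binomial with mean at most $d\mu$. It reaches $d/2$ with probability at most $(2e\mu)^{d/2}=o(s/n)$. ∎

Shorter ciphertexts do not make BCS computationally secure either.

**Theorem 13.** *Let $h$ have i.i.d. $\mathcal{CN}(0,1/\sigma)$ taps on a uniformly random support of size $\sigma$. There is a constant $C$ such that the following holds if $s\ge2$, $s\sigma\log^Cn\le m\le n$ and $M\ge n\log^Cn$. In polynomial time and w.h.p., passive Eve*

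*(a) finds every column of $Q$ with relative error $o(1)$, up to one common phase and cyclic shift, and*

*(b) recovers $x$ exactly, up to a global phase.*

*Proof.* Put $\varepsilon=\log^{-C_0}n$ for a large constant $C_0$, and take $C=2C_0+1$. We use three independent batches of $\lceil n/\varepsilon^2\rceil$ pairs. The notation $\tilde O$ hides powers of $\log n$ that do not depend on $C_0$.

W.h.p., all entries of $A$ are $O(\sqrt{\log n})$ and all rows have norm $\sqrt n+\tilde O(1)$. For such $A$, each $Z(\omega)$ and $\widehat h(\omega)$ is $\tilde O(1)$ outside an event of superpolynomially small probability. We truncate on events of this kind before applying Bernstein's inequality. All variables involved have polynomially bounded second moments, so truncation changes their means negligibly.

*Step 1: Each row up to a phase.* Fix $\omega$ and write $Z(\omega)=a^*x$. Let $\operatorname{off}$ delete the diagonal of a matrix, and put $\kappa=\frac{s-1}{sn(n-1)}\ge\frac1{2n^2}$. Then
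$$V=\kappa^{-1}|Y(\omega)|^2\operatorname{off}(xx^*)\quad\text{has mean}\quad\operatorname{off}(aa^*).$$
We have $\|\operatorname{off}(xx^*)\|\le1$ and $\mathbb E\operatorname{off}(xx^*)^2\preceq2I/n$. By matrix Bernstein, the average of $V$ over the first batch is within $\tilde O(\varepsilon n)$ of $aa^*$. Its top unit eigenvector $w$ is thus within $\tilde O(\varepsilon)$ of $a/\|a\|$, up to a phase. Clipping the entries of $w$ at modulus $\log n/\sqrt n$ preserves this.

Now average $Vw/\sqrt n$ over the second batch. Its mean is entrywise within $\tilde O(\varepsilon)$ of $a$, up to the same phase. Each coordinate of a summand has size $\tilde O(n)$ and variance $\tilde O(n)$. Bernstein's inequality for all rows and coordinates gives a matrix $A_1$ with
$$A_1(\omega,j)=u(\omega)A(\omega,j)+\tilde O(\varepsilon),$$
where the $u(\omega)$ are unknown unit scalars.

*Step 2: Differences of the phases.* For a pair in the third batch, put $Z_1=A_1x$. Hoeffding's inequality gives $Z_1=u\odot Z+\tilde O(\varepsilon)$ entrywise. Let $g(\omega)=Y(\omega)/Z_1(\omega)$ if $|Z_1(\omega)|\ge\sqrt\varepsilon$, and $g(\omega)=0$ otherwise. Then $g=\bar u\odot\widehat h\odot\xi$, where $\xi$ is independent of $h$ and
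$$|\xi(\omega)-1|\le\tilde O(\sqrt\varepsilon)+\mathbf 1\{|Z(\omega)|\le2\sqrt\varepsilon\}.$$
The indicator has mean at most $4\varepsilon$ over $A$ and $x$. By Markov's inequality, w.h.p. over $A$ we have $\mathbb E_x\|\xi-1\|^2=\tilde O(\varepsilon m)$.

For $b=2^i<m$, put
$$f(\omega)=g(\omega+b)\overline{g(\omega)},\qquad v_b(\omega)=\overline{u(\omega+b)}u(\omega).$$
Given the support of $h$, the covariance of $\widehat h$ has the form $\chi(\omega-\omega')$. For $b\not\equiv0$ we have $\mathbb E|\chi(b)|^2=\rho:=\frac{m-\sigma}{\sigma(m-1)}$. Wick's formula gives
$$\mathbb E\,\widehat h(\omega+b)\overline{\widehat h(\omega)}\,\overline{\widehat h(\omega'+b)}\widehat h(\omega')=\mathbb E|\chi(b)|^2+\mathbb E|\chi(\omega-\omega')|^2=2\rho+(1-\rho)\delta_{\omega\omega'}.$$
Therefore
$$\|\mathbb Eff^*-2\rho\,v_bv_b^*\|=\tilde O(\sqrt\varepsilon)\rho m+O(1),\qquad\text{where }\rho m\ge1/\varepsilon.$$
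Since $\|f\|^2=\tilde O(m)$ and $m\le n$, matrix Bernstein bounds the error of the batch average of $ff^*$ by $\tilde O(\varepsilon)\rho m$.

Take the top eigenvector of this average and normalize each entry to modulus one. The result satisfies $\tilde v_b\approx c_iv_b$ for an unknown unit scalar $c_i$. Here $\approx$ means root mean square error $\tilde O(\sqrt\varepsilon)$.

*Step 3: The key.* We use the identity
$$v_{b+b'}(\omega)=v_{b'}(\omega+b)\,v_b(\omega).\tag{8}$$
With $b=b'=2^i$, it lets Eve estimate $c_i^2/c_{i+1}$. Working down from the largest $i$, she rotates $\tilde v_{2^i}$ so that this estimate equals one. Taking the nearer square root halves an angular error. Hence there is a single unit scalar $\lambda$ with $c_i\approx\lambda^{2^i}$ for all $i$.

Composing $O(\log m)$ factors by (8) gives $\tilde v_b\approx\lambda^bv_b$ for every $0\le b\le m$. As $v_m=1$, Eve obtains an estimate of $\lambda^m$. She divides $\tilde v_b$ by the $b$-th power of a fixed $m$-th root of that estimate. After this we may assume $\lambda^m=1$.

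She picks $\omega_0$ at random and multiplies row $\omega_0+b$ of $A_1$ by $\tilde v_b(\omega_0)$, for $0\le b<m$. By Markov's inequality, w.h.p. every column of the result is within $\tilde O(\sqrt{\varepsilon m})$ of the corresponding column of
$$u(\omega_0)\lambda^{\omega-\omega_0}A(\omega,j).$$
This matrix is the Fourier transform of a cyclic shift of $Q$ times a phase, which proves (a).

*Step 4: Decryption.* Let $\tilde q_j$ be the estimated columns. Eve computes $c(j,t)=\langle y,e_t*\tilde q_j\rangle/m$. The common phase and shift only rotate and reindex this array. We may thus write $\tilde q_j=q_j+\Delta_j$ with $\|\Delta_j\|=\tilde O(\sqrt{\varepsilon m})$, where $q_j$ is the true column.

Let $\Phi$ have the $s\sigma$ columns $e_\tau*q_i$, for $\tau\in\operatorname{supp}h$ and $i\in S$. Given the supports, $\Phi^*\Phi$ is a sum over frequencies of independent rank-one matrices of norm $\tilde O(s\sigma)$, and its mean is $mI$. Hence $\|\Phi\|^2\le2m$ w.h.p. Scalar Bernstein gives, uniformly in the indices,
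$$\langle e_\tau*q_i,e_t*q_j\rangle/m=\delta_{\tau t}\delta_{ij}+\tilde O(m^{-1/2}).$$
It follows that
$$c(j,t)-h(t)x(j)=\sum_{\tau\in\operatorname{supp}h,\ i\in S}h(\tau)x(i)E_{\tau i},\qquad\|E\|_F=\tilde O\big(\sqrt{s\sigma/m}+\sqrt\varepsilon\big)=\tilde O(\sqrt\varepsilon).$$
The array $E$ does not depend on the tap values or symbols of the target. Subgaussian tail bounds, first in the symbols and then in the taps, give w.h.p.
$$c(j,t)=h(t)x(j)+\tilde O\big(\sqrt{\varepsilon/(s\sigma)}\big)\quad\text{for all }j,t.$$
The largest tap exceeds $1/(\sqrt\sigma\log n)$ w.h.p. Let $(j,t)$ maximize $|c|$. For $C_0$ large, $c(\cdot,t)/c(j,t)$ is entrywise within $o(1)$ of $x/x(j)$. Rounding each entry to zero or a $q$-th root of unity proves (b). ∎

For small $s$, Theorem 13 uses far fewer than $(n/s)^2$ plaintexts. This is consistent with [1], whose bound concerns exact identification of *all* keys, whereas Eve only has to approximate a typical one.

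## VI. Conclusion

We determined how long a Gaussian key protects random sparse messages. The lifetime is sublinear in $n$, so messages become readable well before the key is determined. At a given ciphertext length in the range (1), no admissible filter distribution changes the order of the lifetime. In the range of Theorem 11, none changes even its leading constant.

Some questions remain. Our attacks assume noiseless ciphertexts and a finite symbol alphabet, and we have not treated messages with continuous entries. We also do not know whether $M^*$ can be attained in polynomial time throughout (1). For Gaussian taps on random supports, the number of pairs that an efficient attack needs lies between order $M^*$ and $n\operatorname{polylog}n$ wherever Theorems 10 and 13 both apply.
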